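# Sticky CIR process given its noise: conditional law and exact dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the conditional law of the sticky Cox–Ingersoll–Ross (CIR) process with potential, given the Brownian motion that drives it, for every CIR parameter $\delta\in(0,2)$. The conditional distribution function is an exponential of the local time of a dual process of dimension $2-\delta$, driven by the time-reversed noise. This extends Warren's formula for sticky Brownian motion, in which the conditional law has a density away from the origin. We show that such a density exists only for $\delta=1$. Once the boundary has been reached, the conditional law on $(0,\infty)$ has no atoms and has exact dimension $\delta(2-\delta)$, whatever the potential and the stickiness. Its local mass obeys a law of the iterated logarithm with constant $2\delta|\delta-1|$. In equilibrium, the spike-and-slab invariant measure is the average of random measures whose spike has a beta distribution and whose slab, for $\delta\neq1$, is singular continuous.

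## 1. Introduction

We ask what the driving noise reveals about the sticky CIR process. Fix $\delta\in(0,2)$, $\beta,\mu>0$, $\lambda\ge0$, and a potential $G\colon[0,\infty)\to\mathbb R$ with Lipschitz derivative. The process starts at $u_0=x\ge0$ and satisfies

$$
\begin{aligned}
du_t&=\Big[\frac{\delta-1}{\beta u_t}-\lambda u_t-G'(u_t)\Big]dt+\sqrt{\frac2\beta}\,dW_t\qquad\text{while }u_t>0,\\
\mathbf 1_{\{u_t=0\}}\,dt&=\frac{e^{-\beta G(0)}}{\mu}\,d\ell^0_t(u).
\end{aligned}\tag{1.1}
$$

Here $W$ is a Brownian motion, which acts only away from the origin, and $\ell^0$ is diffusion local time; see Definition 2.1. Our subject is the random probability measure

$$K_t=\mathbb P(u_t\in\cdot\mid W).$$

We find $K_t$ explicitly and prove that, after the first visit to the origin,

$$K_t([y-\epsilon,y+\epsilon])=\epsilon^{\delta(2-\delta)+o(1)}\qquad\text{for $K_t$-almost every }y>0.\tag{1.2}$$

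The exponent equals $1-(\delta-1)^2$, so $K_t$ is singular unless $\delta=1$.

### 1.1. Motivation

Shardlow (2026) studies (1.1) for $\delta\in(1,2)$ as a model for sparse Bayesian inference. Its invariant measure has a spike at zero and a slab with a positive density. In that work the reflecting process is a strong solution, whereas the sticky process is constructed weakly, following Peskir (2022) and Peskir and Roodman (2023). The samplers draw from a resolvent kernel and never use a path of $W$. It is natural to ask what remains of the spike and slab when that path is held fixed. Equivalently, $K_t$ is the distribution of a large population of conditionally independent solutions that share one noise.

The closest earlier result concerns sticky Brownian motion, the case $\delta=1$, $\beta=2$, $\lambda=0$, $G=0$. That equation has no strong solution (Chitashvili, 1997; see also Engelbert and Peskir, 2014; Bass, 2014). For $x=0$, Warren (1997) proved that

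$$K_t([0,y])=e^{-2\mu(R_t-y)^+},\qquad R_t=W_t-\min_{r\le t}W_r.\tag{1.3}$$

Thus the slab has a truncated exponential density. Warren (2002) constructed the associated flow, and Hajri, Caglar and Arnaudon (2017) rederived (1.3) from the theory of Le Jan and Raimond (2004). Recent simulation work treats weak approximation (Jiang and Holmes-Cerfon, 2026) and conditioning on endpoints and local time (Mount and Fatkullin, 2026). We know of no earlier determination of $K_t$, or of its regularity, for $\delta\ne1$.

We contribute the formula for $K_t$ (Theorem 3.2) and a sharp form of (1.2) (Theorem 4.1). The latter has the same shape as the law of the iterated logarithm of Makarov (1985) for harmonic measure. Two features of Shardlow's analysis guide the proofs. First, changing the potential leaves the boundary condition intact. This lets us recover the conditional law from the unconditional laws for the potentials $G(x)-cx$. Second, the boundary carries two exponents: a layer $(0,z]$ has mass of order $z^\delta$, and resolvents have a cusp of order $z^{2-\delta}$. The logarithm in Shardlow's $h|\log h|$ discretisation bias appears because these exponents sum to $2$. The dimension in (1.2) is their product.

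The tools are classical. We use the duality of Siegmund (1976), which for diffusions exchanges scale and speed (Cox and Rösler, 1984), and whose pathwise meaning goes back to Clifford and Sudbury (1985). Warren and Watanabe (2004, Lemma 3.1) prove such dualities through resolvents and compose them over successive time intervals, as we do. For $\lambda=0$, $G=0$ and $\delta>1$, the interior flow is the boundary flow of $\mathrm{SLE}_\kappa$ with $\kappa=4/(\delta-1)$. Related sets of exceptional times were studied by Beffara (2004) and Dubédat (2006), but we need no SLE theory.

### 1.2. Outline of the paper

Section 2 fixes the notion of solution and introduces the characteristics and the dual process. Section 3 derives the conditional law. Section 4 proves the dimension theorem, and Section 5 applies both results to the invariant measure. Appendix A contains the estimates used in Section 4.

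## 2. Background

For general facts about one-dimensional diffusions we refer to Borodin and Salminen (2002, Chapter II). The letters $c,C$ denote positive constants that may change between lines. In almost sure statements they may be random.

### 2.1. Solutions in natural scale

Replacing $u_t$ by $u_{\beta t/2}$, rescaling $W$, and replacing $\mu$ by $\beta\mu/2$ reduces (1.1) to unit diffusion coefficient. All formulas below use this normalisation. The drift becomes

$$b(x)=\frac ax-V'(x),\qquad a=\frac{\delta-1}2,\qquad V(x)=\frac\beta2\Big(\frac{\lambda x^2}2+G(x)-G(0)\Big).$$

From now on, a *potential* is any $V$ with $V(0)=0$ and $V'$ Lipschitz. We write $M$ for the Lipschitz constant. Set

$$s(x)=\int_0^xy^{1-\delta}e^{2V(y)}dy,\qquad S(x)=\int_0^x2y^{\delta-1}e^{-2V(y)}dy,\qquad m=\frac1\mu\delta_0+dS.\tag{2.1}$$

The process has scale function $s$ and speed measure $m$. The finite-variation part of $s(u)$ is the diffusion local time at zero, so the two lines of (1.1) combine into one equation.

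**Definition 2.1 (solution).** A solution is a continuous adapted process $u\ge0$ and an $(\mathcal F_t)$-Brownian motion $W$, on a filtered space satisfying the usual conditions, such that

$$s(u_t)=s(x)+\int_0^ts'(u_r)\mathbf 1_{\{u_r>0\}}\,dW_r+\mu\int_0^t\mathbf 1_{\{u_r=0\}}\,dr.\tag{2.2}$$

Solutions are constructed by the Itô–McKean time change, with an independent Brownian motion supplying the increments of $W$ on the zero set. Conversely, time-changing (2.2) by its quadratic variation and applying Skorokhod's lemma shows that every solution is the diffusion with characteristics $(s,m)$. It is Markov with respect to $(\mathcal F_t)$, and we denote its transition kernel by $P_t$. See Peskir (2022) and Shardlow (2026, Theorems 3.1 and 5.1) for this construction. There is no explosion, since $b$ grows at most linearly at infinity.

We extend $W$ to negative times by an independent Brownian motion, which we include in $\mathcal F_0$.

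**Lemma 2.2 (change of potential).** *Let $(u,W)$ be a solution for $V$. Let $\tilde V$ be another potential, with scale function $\tilde s$, and put $\tilde W_t=W_t+\int_0^t(\tilde V'-V')(u_r)\,dr$. Then (2.2) holds for $(\tilde s,\tilde W)$, with the same $\mu$.*

*Proof.* The function $h=\tilde s\circ s^{-1}$ satisfies $h'\circ s=e^{2(\tilde V-V)}$. Hence $h'$ is locally absolutely continuous up to the origin, $h'(0)=1$, and $\frac12(h''\circ s)(s')^2=(\tilde V'-V')\tilde s'$. Apply the Itô–Tanaka formula to $h(s(u))$. ∎

We can choose $\tilde V$ to vanish on $[0,1]$, with $\tilde V'-V'$ bounded. By Girsanov's theorem, the laws of $u$ for $V$ and $\tilde V$ are then equivalent on bounded time intervals.

### 2.2. Characteristics

Given a path of $W$, a *characteristic* is a continuous, strictly positive function $\chi$ on a time interval such that

$$\chi_r-\chi_q=\int_q^rb(\chi_v)\,dv+W_r-W_q.$$

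This is an ordinary differential equation for $\chi-W$, with locally Lipschitz coefficient. Through each point $(t,y)$ with $y>0$ there is therefore a unique maximal characteristic $\chi^{t,y}$.

Let $T^{t,y}\in(0,\infty]$ be its lifetime backwards from time $t$, and set $T^{t,0}=0$. If the lifetime is finite, the characteristic tends to zero at time $t-T^{t,y}$. By uniqueness and continuous dependence, $y\mapsto T^{t,y}$ is non-decreasing and lower semicontinuous.

By Itô's formula, $u$ is almost surely a characteristic on every interval where it is positive. In particular, $\tau=\inf\{t\ge0:u_t=0\}$ is a function of $W$.

Fix a regular conditional law of the whole path $u$ given $W$, and let $K_t$ be its marginal at time $t$. This defines $K_t$ for all $t$ at once.

**Lemma 2.3 (transport).** *Almost surely, for all $0\le q<t$ and $y>0$ with $T^{t,y}>t-q$,*

$$K_t([0,y])=K_q([0,\chi^{t,y}_q]).\tag{2.3}$$

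*Proof.* The set of times in $[q,t]$ at which $u=\chi^{t,y}$ is closed, and by local uniqueness it is relatively open. So the two paths either coincide on $[q,t]$ or never meet there. Thus $u_t\le y$ if and only if $u_q\le\chi_q^{t,y}$. This holds for all $(q,t,y)$ outside a single null set, and we take conditional probabilities. ∎

### 2.3. The dual process

For a Brownian motion $B$ and $y\ge0$, let $Y=\sqrt Z$, where $Z\ge0$ solves

$$dZ_r=\big(2-\delta+2\sqrt{Z_r}\,V'(\sqrt{Z_r})\big)\,dr+2\sqrt{Z_r}\,dB_r,\qquad Z_0=y^2.\tag{2.4}$$

For $V=0$, the process $Y$ is a Bessel process of dimension $2-\delta$. Girsanov's theorem, localisation and linear growth give weak existence and uniqueness for general $V$. Uniqueness in law and the $\frac12$-Hölder diffusion coefficient imply pathwise uniqueness (Revuz and Yor, 1999, IX.3.2 and IX.3.4). Thus solutions are strong, coalesce when they meet, and are ordered in $y$.

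While positive, $Y$ satisfies $dY=-b(Y)\,dr+dB$. It has scale function $S$ and speed measure $ds$, and reflects instantaneously at zero. Its diffusion local time at zero is

$$\Lambda_r=\lim_{\epsilon\downarrow0}\frac{2-\delta}{\epsilon^{2-\delta}}\int_0^r\mathbf 1_{\{Y_v\le\epsilon\}}\,dv.\tag{2.5}$$

This functional of the path is the same for every potential.

Write $Y^{t,y}$ and $\Lambda^{t,y}$ for the processes driven by the reversed noise $B_r=W_{t-r}-W_t$. For fixed $(t,y)$, almost surely, $Y_r^{t,y}$ equals $\chi^{t,y}_{t-r}$ for $r<T^{t,y}$ and equals $Y_r^{t,0}$ afterwards. Consequently,

$$\Lambda^{t,y}_r=\Lambda^{t,0}_r-\Lambda^{t,0}_{r\wedge T^{t,y}}.\tag{2.6}$$

## 3. Conditional law given the noise

### 3.1. Duality of the resolvents

Let $\hat P_t(y,A)=\mathbb E_y[e^{-\mu\Lambda_t}\mathbf 1_A(Y_t)]$. This is the kernel of $Y$ with elastic killing at zero. The following instance of Siegmund duality is proved here to fix the constant in the killing rate.

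**Lemma 3.1 (sticky and elastic boundaries).** *For $x,y\ge0$ and $t>0$,*

$$P_t(x,[0,y])=\hat P_t(y,[x,\infty)).$$

*Proof.* Neither diffusion reaches infinity. Exchanging scale and speed exchanges Feller's exit and entrance tests, so infinity is a natural boundary for both.

Fix $\alpha>0$. Let $f_0$ and $f_\infty$ be positive solutions of $\frac d{dS}\frac d{ds}f=\alpha f$, respectively increasing and decreasing, with $\frac{df_0}{ds}(0^+)=\frac\alpha\mu f_0(0)$. Put

$$\hat f_0=\frac{df_0}{ds},\qquad\hat f_\infty=-\frac{df_\infty}{ds},\qquad\mathcal W=\hat f_0f_\infty+f_0\hat f_\infty.$$

The Wronskian $\mathcal W$ is constant, and $f_\infty,\hat f_\infty$ vanish at the natural boundary. The resolvent density of $P_t$ with respect to $m$ is $f_0(x\wedge y)f_\infty(x\vee y)/\mathcal W$. Moreover,

$$\alpha\int_{[0,y]}f_0\,dm=\hat f_0(y),\qquad\alpha\int_{(y,\infty)}f_\infty\,dm=\hat f_\infty(y).$$

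Therefore

$$\alpha\int_0^\infty e^{-\alpha t}P_t(x,[0,y])\,dt=\begin{cases}f_\infty(x)\hat f_0(y)/\mathcal W,&x>y,\\1-f_0(x)\hat f_\infty(y)/\mathcal W,&x\le y.\end{cases}\tag{3.1}$$

Next, $d\hat f_0/dS=\alpha f_0$ and $d\hat f_\infty/dS=-\alpha f_\infty$. So $\hat f_0$ and $\hat f_\infty$ are increasing and decreasing solutions of $\frac d{ds}\frac d{dS}f=\alpha f$, with Wronskian $\alpha\mathcal W$. At the origin,

$$\frac{d\hat f_0}{dS}(0^+)=\alpha f_0(0)=\mu\hat f_0(0),$$

which is the elastic boundary condition. The resolvent density of $\hat P_t$ with respect to $ds$ is thus $\hat f_0(y\wedge v)\hat f_\infty(y\vee v)/(\alpha\mathcal W)$. Multiplying by $\alpha$ and integrating over $v\ge x$ gives the right side of (3.1).

The two sides of the lemma have the same Laplace transform. They are continuous in $t>0$, since both diffusions have continuous paths and continuous transition densities. ∎

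### 3.2. The conditional distribution function

**Theorem 3.2 (conditional law).** *For every solution, $0\le q<t$ and $y\ge0$, almost surely*

$$\mathbb P\big(u_t\le y\mid\mathcal F_q\vee\sigma(W)\big)=\exp\big(-\mu\Lambda^{t,y}_{t-q}\big)\,\mathbf 1\{Y^{t,y}_{t-q}\ge u_q\}.\tag{3.2}$$

*In particular,*

$$K_t([0,y])=\exp\Big(-\mu\big(\Lambda^{t,0}_t-\Lambda^{t,0}_{t\wedge T^{t,y}}\big)\Big)\,\mathbf 1\{Y^{t,y}_t\ge x\}.\tag{3.3}$$

*Proof.* Denote the right side of (3.2) by $F$. Take $q=t_0<\dots<t_n=t$ and a step function $f$ equal to $c_i\in\mathbb R$ on $(t_{i-1},t_i]$. Define

$$\mathcal E(f)=\exp\Big(\int_q^tf\,dW-\frac12\int_q^tf^2\,dr\Big),\qquad d\mathbb Q=\mathcal E(f)\,d\mathbb P.$$

Let $P^{(i)}$ and $\hat P^{(i)}$ be the kernels over time $t_i-t_{i-1}$ for the potential $V_i(x)=V(x)-c_ix$. By Lemma 2.2, under $\mathbb Q$ the process $u$ is a solution for $V_i$ on the $i$th interval. Hence

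$$\mathbb Q(u_t\le y\mid\mathcal F_q)=\big(P^{(1)}\cdots P^{(n)}\big)(u_q,[0,y]).$$

Under $\mathbb Q$, the process $W_{t-r}-W_t+\int_{t-r}^tf$, for $0\le r\le t-q$, is a Brownian motion independent of $\mathcal F_q$. Written in terms of it, (2.4) is the dual equation for $V_n,\dots,V_1$ in turn. Since (2.5) does not involve the potential,

$$\mathbb E_{\mathbb Q}[F\mid\mathcal F_q]=\big(\hat P^{(n)}\cdots\hat P^{(1)}\big)(y,[u_q,\infty)).$$

The two expressions agree, by $n$ applications of Lemma 3.1 and Fubini's theorem.

Thus $\mathbf 1_{\{u_t\le y\}}-F$ is orthogonal to $\zeta\mathcal E(f)$ for every bounded $\mathcal F_q$-measurable $\zeta$ and every step function $f$. These products span a dense subspace of $L^2(\mathcal F_q\vee\sigma(W_r:r\le t))$, and $F$ belongs to this space. The increments of $W$ after $t$ are independent of $\mathcal F_t$, so (3.2) follows. Taking $q=0$ and using (2.6) gives (3.3). ∎

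Formula (3.2) shows that $u$ is Markov given $W$ and identifies its transition kernels. It therefore determines the conditional law of the entire path. For $\delta=1$ and $V=0$, Skorokhod's lemma gives $\Lambda_t^{t,y}=2(R_t-y)^+$, and we recover (1.3).

**Corollary 3.3 (error of pathwise approximation).** *Write $P_t^\mu$ to display the stickiness. For $t>0$ and every $\sigma(W)$-measurable $\hat u$,*

$$\mathbb E|u_t-\hat u|\ge\int_0^\infty\big(P_t^\mu(x,[0,y])-P_t^{2\mu}(x,[0,y])\big)\,dy>0.$$

*Proof.* Let $u'$ be a conditionally independent copy of $u$ given $W$, and put $F(y)=K_t([0,y])$. Then

$$2\,\mathbb E|u_t-\hat u|\ge\mathbb E|u_t-u_t'|=2\int_0^\infty\mathbb E[F(y)-F(y)^2]\,dy.$$

By (3.3), $F^2$ is the conditional distribution function for stickiness $2\mu$. The integrand is positive because, with positive probability, $Y^{t,y}$ visits zero before time $t$ and ends above $x$. ∎

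## 4. Dimension of the conditional law

For $t\le\tau$, the measure $K_t$ is a point mass. To describe it afterwards, set

$$D=\delta(2-\delta),\qquad\Psi(\epsilon)=\sqrt{\log\tfrac1\epsilon\,\log\log\log\tfrac1\epsilon}.$$

**Theorem 4.1 (exact dimension and iterated logarithm).** *Almost surely, the following hold simultaneously for all $t>\tau$.*

*(i) $K_t$ has no atoms in $(0,\infty)$.*

*(ii) For $K_t$-almost every $y>0$, and for either choice of sign,*

$$\limsup_{\epsilon\downarrow0}\ \pm\frac{\log K_t([y-\epsilon,y+\epsilon])-D\log\epsilon}{\Psi(\epsilon)}=2\delta|\delta-1|.\tag{4.1}$$

*In particular, the restriction of $K_t$ to $(0,\infty)$ has exact dimension $D$.*

*(iii) This restriction is absolutely continuous if $\delta=1$, and singular otherwise.*

At each fixed $t>0$ the restriction is almost surely non-zero, since $K_t(\{0\})\le e^{-\mu\Lambda_t^{t,0}}<1$.

The proof carries a short interval at $u_t$ back to the last zero $g$ of $u$. Its length $\epsilon$ becomes roughly $z=\epsilon^{2-\delta}$, and $K_g$ gives $(0,z]$ a mass of roughly $z^\delta$. We make these two statements precise in turn.

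### 4.1. Mass near the boundary

Call a time $r$ *good* if $r>0$ and, as $z\downarrow0$,

$$T^{r,z}\to0\qquad\text{and}\qquad\log K_r((0,z])=\delta\log z+O\big(\log\log\tfrac1z\big).\tag{4.2}$$

By monotonicity, it is enough to test this along $z=2^{-n}$.

**Lemma 4.2 (fixed times).** *Each fixed $r>0$ is almost surely good on the event $\{u_r=0\}$.*

The proof is in Appendix A.1. The last zero before $t$ is not a stopping time, so a further argument is needed there. It uses the sojourn condition, which makes local time absolutely continuous with respect to Lebesgue measure.

**Lemma 4.3 (starting times of excursions).** *Almost surely, every time at which an excursion of $u$ from zero begins is good.*

*Proof.* We first show that $k_r=\mathbf 1\{u_r=0\text{ and $r$ is not good}\}$ is predictable. For $r>0$, let $q_n(r)$ be the largest multiple of $2^{-n}$ strictly below $r$. By Lemma 2.3, for $z>0$,

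$$K_r([0,z])=\lim_{n\to\infty}K_{q_n(r)}\big([0,\chi^{r,z}_{q_n(r)}]\big),$$

where undefined terms are set to zero. For fixed $q$, the measure $K_q$ is $\mathcal F_q$-measurable by (3.3). Both $\chi_q^{r,z}$ and $T^{r,z}$ are Borel functions of $(r,W_{\cdot\wedge r})$ for $r>q$. Hence $K_r([0,z])$ and $T^{r,z}$ are predictable in $r$. So are $K_r(\{0\})=\lim_nK_r([0,2^{-n}])$ and $k$.

Let $g_t=\sup\{r<t:u_r=0\}$, with $\sup\emptyset=0$. For a continuous semimartingale $X$ with the same zeros as $u$, the Azéma–Yor balayage formula states that

$$k_{g_t}X_t=k_0X_0+\int_0^tk_{g_r}\,dX_r$$

(Revuz and Yor, 1999, Theorem VI.4.2). Take $X=s(u)$, for which $k_0X_0=0$. Since $g_r=r$ at all but countably many zeros, (2.2) gives

$$k_{g_t}s(u_t)=\int_0^tk_{g_r}s'(u_r)\mathbf 1_{\{u_r>0\}}\,dW_r+\mu\int_0^tk_r\,dr.$$

The last integral vanishes by Lemma 4.2 and Fubini's theorem. So $k_{g_t}s(u_t)$ is a non-negative continuous local martingale started at zero, and is identically zero. ∎

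### 4.2. Distortion along an excursion

**Lemma 4.4 (distortion).** *Fix $t>0$. Almost surely on $\{t>\tau,\ u_t>0\}$, the following holds with $g=g_t$. For small $\epsilon>0$, the characteristic through $(t,u_t+\epsilon)$ is defined at time $g$, and its value $z(\epsilon)>0$ there satisfies*

$$\limsup_{\epsilon\downarrow0}\ \pm\frac{\log z(\epsilon)-(2-\delta)\log\epsilon}{\Psi(\epsilon)}=2|\delta-1|.\tag{4.3}$$

The proof, in Appendices A.2 and A.3, rests on the fact that an excursion begins like a Bessel process of dimension $4-\delta$.

### 4.3. Proof of Theorem 4.1

In Steps 1 and 2, fix $t$ and work on $\{t>\tau,\ u_t>0\}$. By Lemma 4.3, $g=g_t$ is good. In particular $g>0$.

*Step 1: intervals to the right.* Lemma 2.3 holds at all times simultaneously, so

$$K_t([0,u_t+\epsilon])=K_g([0,z(\epsilon)]).$$

By (4.3), $z(\epsilon)\to0$. Letting $\epsilon\downarrow0$ gives $K_t([0,u_t])=K_g(\{0\})$. Subtracting and using (4.2),

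$$\log K_t((u_t,u_t+\epsilon])=\log K_g((0,z(\epsilon)])=\delta\log z(\epsilon)+O\big(\log\log\tfrac1\epsilon\big).\tag{4.4}$$

*Step 2: absence of atoms.* We have $T^{t,u_t}=t-g$ and, by (4.2),

$$T^{t,u_t+\epsilon}=t-g+T^{g,z(\epsilon)}\longrightarrow t-g.$$

Since $y\mapsto T^{t,y}$ is also non-decreasing and lower semicontinuous, it is continuous at $u_t$. For rational $y$ near $u_t$ we therefore have $T^{t,y}<t$, and so $Y_t^{t,y}=Y_t^{t,0}$. The indicator in (3.3) is constant for these $y$. The exponential has equal limits from both sides of $u_t$, because $\Lambda^{t,0}$ is continuous. Hence $K_t(\{u_t\})=0$.

Given $W$, the law of $u_t$ is $K_t$. So, almost surely on $\{t>\tau\}$, assertion (i) holds at time $t$. By (4.3) and (4.4), so does (ii) with $[y,y+\epsilon]$ in place of $[y-\epsilon,y+\epsilon]$.

*Step 3: centred intervals.* For any probability measure $K$ on $\mathbb R$, let

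$$E_n=\big\{y:K([y,y+2^{-n}])<n^{-2}K([y-2^{1-n},y+2^{1-n}])\big\}.$$

Let $I$ be a half-open dyadic interval of length $2^{-n}$, and $5I$ its concentric fivefold enlargement. Every $y\in E_n\cap I$ satisfies $K(I\cap[y,\infty))\le n^{-2}K(5I)$. Letting $y$ decrease to the infimum of $E_n\cap I$, or taking the minimum if it exists, gives $K(E_n\cap I)\le n^{-2}K(5I)$. Thus $K(E_n)\le5n^{-2}$. By Borel–Cantelli, for $K$-almost every $y$,

$$\log K([y-\epsilon,y+\epsilon])=\log K([y,y+\epsilon])+O\big(\log\log\tfrac1\epsilon\big).$$

This proves (ii) at time $t$.

*Step 4: the dichotomy.* If $\delta\ne1$, then $D<1$. The symmetric derivative of $K_t$ is then infinite at $K_t$-almost every point, so $K_t$ is singular.

If $\delta=1$, the dual equation is the Skorokhod equation

$$Y_r=y+\int_0^rV'(Y_v)\,dv+B_r+\tfrac12\Lambda_r.$$

The Lipschitz property of the Skorokhod map and Gronwall's inequality show that $\Lambda_t^{t,y}$ is Lipschitz in $y$. By (3.3), $K_t([0,y])$ is Lipschitz apart from at most one jump, and (i) excludes a jump in $(0,\infty)$.

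*Step 5: all times.* Almost surely, (i)–(iii) hold at every rational time greater than $\tau$. Take any $t>\tau$ and a compact interval $I\subset(0,\infty)$. Choose a rational $q\in(\tau,t)$ so close to $t$ that the characteristics through $\{t\}\times I$ stay in a compact subset of $(0,\infty)$ during $[q,t]$.

The map $y\mapsto\chi_q^{t,y}$ is increasing and bi-Lipschitz on $I$. By Lemma 2.3, it carries $K_t$ on the interior of $I$ to $K_q$ on the image. Such maps preserve (i)–(iii). ∎

**Corollary 4.5 (Hausdorff gauge and clustering).** *Let $\varphi_c(\epsilon)=\epsilon^De^{c\Psi(\epsilon)}$ for $c\in\mathbb R$.*

*(i) Almost surely, for all $t>\tau$, the restriction of $K_t$ to $(0,\infty)$ is singular with respect to Hausdorff $\varphi_c$-measure if $c<2\delta|\delta-1|$. It is absolutely continuous with respect to that measure if $c>2\delta|\delta-1|$.*

*(ii) Fix $t$, and let $u,u^{(1)},u^{(2)},\dots$ be conditionally independent copies given $W$. Almost surely on $\{t>\tau,\ u_t>0\}$,*

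$$\min_{i\le n}|u_t^{(i)}-u_t|=n^{-1/D+o(1)}.$$

*Proof.* By (4.1), $\limsup_{\epsilon\downarrow0}K_t([y-\epsilon,y+\epsilon])/\varphi_c(\epsilon)$ is infinite in the first case and zero in the second, for $K_t$-almost every $y>0$. The density theorem of Rogers and Taylor (1961) gives (i).

Given $(W,u_t)$, the minimum in (ii) exceeds $\epsilon$ with probability $(1-\epsilon^{D+o(1)})^n$. Apply Borel–Cantelli along $n=2^j$ with $\epsilon=n^{-1/D\pm\eta}$, for small $\eta>0$, and interpolate by monotonicity. ∎

For the value $\delta=3/2$ used in Shardlow's experiments, the dimension is $3/4$. The nearest of $n$ copies lies at distance $n^{-4/3+o(1)}$, compared with $n^{-1+o(1)}$ for independent noises.

## 5. Invariant measure given the noise

Suppose that $S(\infty)<\infty$, as holds when $\lambda>0$ and $G$ is bounded below. The invariant probability measure is $\pi=m/m([0,\infty))$. Write $\Lambda=\Lambda^{0,0}$ and $T^y=T^{0,y}$; these depend on the noise before time zero.

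**Theorem 5.1 (conditional spike and slab).** *Almost surely,*

$$\pi^W([0,y])=\exp\big(-\mu(\Lambda_\infty-\Lambda_{T^y})\big),\qquad y\ge0,\tag{5.1}$$

*defines a probability measure satisfying conclusions (i)–(iii) of Theorem 4.1. Moreover:*

*(i) For each $x\ge0$, almost surely, the conditional law at time $0$ of the solution started from $x$ at time $-n$ equals $\pi^W$ for all large integers $n$.*

*(ii) $\mathbb E\,\pi^W=\pi$.*

*(iii) The spike $\pi^W(\{0\})$ has the $\mathrm{Beta}(\gamma,1)$ distribution, where $\gamma=\pi(\{0\})/\pi((0,\infty))$.*

*(iv) For $\delta\in[1,2)$, the support of $\pi^W$ is an interval $[0,R]$ with $0<R<\infty$.*

*Proof.* The scale function $S$ is bounded, so $Y^{0,0}_r\to\infty$. Its total local time $\Lambda_\infty$ is exponential with mean $S(\infty)$, and

$$\mathbb P(T^y<\infty)=1-S(y)/S(\infty).$$

Let $n$ exceed the last time at which $Y^{0,0}\le x$. Then $\Lambda_n=\Lambda_\infty$, and $Y_n^{0,y}>x$ for every rational $y\ge0$. Formula (3.3), shifted in time, reduces to (5.1) for these $y$. Theorem 4.1, applied with $x=0$ for each integer $n$, shows that the resulting measure has the stated regularity. In particular, its distribution function is continuous on $(0,\infty)$, so (5.1) extends to all $y$ by monotonicity. This proves the first assertion and (i).

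The strong Markov property at $T^y$ gives

$$\mathbb E\,\pi^W([0,y])=\frac{S(y)}{S(\infty)}+\Big(1-\frac{S(y)}{S(\infty)}\Big)\frac1{1+\mu S(\infty)}=\frac{1+\mu S(y)}{1+\mu S(\infty)},$$

which is (ii). For $0<p<1$ we have $\mathbb P(e^{-\mu\Lambda_\infty}\le p)=p^{1/(\mu S(\infty))}=p^\gamma$, which is (iii).

For (iv), set $R=\sup\{y:T^y<\infty\}$. The hitting probability above shows that $0<R<\infty$, and (5.1) equals $1$ for $y>R$. Take rationals $0<y<y'<R$. Since $a\ge0$, the gap between the two backward characteristics after time $r$ is at least $(y'-y)e^{-Mr}$ while both exist. Hence $T^{y'}>T^y$. The local time $\Lambda$ increases immediately after the stopping time $T^y$, so $\pi^W((y,y'])>0$. ∎

Thus, for $\delta\in(1,2)$, the distribution function of $\pi^W$ is continuous and strictly increasing on $[0,R]$, with derivative zero almost everywhere. If $E$ is an independent standard exponential variable, then

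$$\inf\{y\ge0:\mu(\Lambda_\infty-\Lambda_{T^y})\le E\}$$

has conditional law $\pi^W$ and unconditional law exactly $\pi$.

## 6. Conclusion

The law of the sticky CIR process given its noise is described by the backward characteristics and a single dual local time. The potential and the stickiness affect where the mass lies, but its dimension $\delta(2-\delta)$ and fluctuation constant $2\delta|\delta-1|$ depend only on $\delta$. The density in Warren's formula is particular to $\delta=1$. Throughout the range proposed for sparse inference, the slab acquires a density only after averaging over the noise.

Theorem 4.1 concerns typical points, and we have not determined the multifractal spectrum of $K_t$. The corresponding question for several coordinates coupled through a potential is also left open, since both the duality and the transport lemma use the order of the half-line.

## Appendix A. Technical lemmas and proofs for the dimension theorem

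### A.1. Boundary mass at a fixed time

*Proof of Lemma 4.2.* Write $\Lambda=\Lambda^{r,0}$ and $T^z=T^{r,z}$. We claim that, almost surely,

$$\log T^z=2\log z+O\big(\log\log\tfrac1z\big),\qquad\log\Lambda_v=\tfrac\delta2\log v+O\big(\log\log\tfrac1v\big)\tag{A.1}$$

as $z,v\downarrow0$.

First let $V=0$. Then $z^2/(2T^z)$ has the $\mathrm{Gamma}(\delta/2,1)$ law (Göing-Jaeschke and Yor, 2003). The inverse of $\Lambda$ is a stable subordinator of index $\delta/2$, so $v^{-\delta/2}\Lambda_v$ has a Mittag-Leffler law that does not depend on $v$. The logarithms of both variables have exponential tails on each side. Hence, for $z=v=2^{-n}$, the events

$$E_n=\{|\log(T^z/z^2)|>p\log n\},\qquad E_n'=\{|\log(v^{-\delta/2}\Lambda_v)|>p\log n\}$$

have probability at most $Cn^{-cp}$. For large $p$, Borel–Cantelli and monotonicity give (A.1).

Next suppose that $V$ vanishes on $[0,1]$. The dual process is then a Bessel process until it reaches $1$, so the estimate for $\Lambda$ persists. From $z$, it reaches $1$ before $0$ with probability $z^\delta$. Thus $\mathbb P(E_n)\le2^{-n\delta}+Cn^{-cp}$.

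For general $V$, choose $\tilde V$ vanishing on $[0,1]$ with $\tilde V'-V'$ bounded. On the time interval $[0,1]$, the law of the dual process for $V$ has a Girsanov density with respect to its law for $\tilde V$. This transfers the estimate for $\Lambda$. The second moment of the density is bounded uniformly in the starting point, and $E_n$ is determined by time $1$ for large $n$. By Cauchy–Schwarz, $\mathbb P(E_n)$ is still summable when $p$ is large. This proves (A.1).

Finally, almost surely on $\{u_r=0\}$ we have $K_r(\{0\})>0$. By (3.3), this forces $Y_r^{r,0}\ge x$, and hence $Y_r^{r,z}\ge x$ for all $z=2^{-n}$. For these $z$,

$$K_r((0,z])=K_r(\{0\})\big(e^{\mu\Lambda_{r\wedge T^z}}-1\big).$$

Together with (A.1), this gives (4.2). ∎

### A.2. The start of an excursion

Put $\nu=1-\delta/2$. For an excursion beginning at time $g$, let $\rho(v)=u_{g+v}$, and fix $L>0$ smaller than its duration. For $\theta\ge-\log L$, define

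$$H(\theta)=\int_{e^{-\theta}}^L\frac{dv}{\rho(v)^2},\qquad\xi(\theta)=H(\theta)-\frac\theta{2\nu}.$$

**Lemma A.1 (excursion clock).** *Almost surely, every excursion satisfies, as $\theta\to\infty$,*

$$\log\rho(e^{-\theta})=-\theta/2+O(\log\theta),\tag{A.2}$$

$$\limsup\ \pm\frac{\xi(\theta)}{\sqrt{\theta\log\log\theta}}=\nu^{-3/2}.\tag{A.3}$$

*Moreover, for each $\eta>0$ there is $C_\eta$ such that, for all sufficiently large $\theta\le\theta'$,*

$$|\xi(\theta')-\xi(\theta)|\le\eta(\theta'-\theta)+C_\eta\log\theta'.\tag{A.4}$$

*Proof.* These properties do not depend on $L$, and concern only an arbitrarily short initial piece of the excursion. By the remark after Lemma 2.2, we may assume that $V=0$ on $[0,1]$.

By Williams' decomposition, the successive excursions that reach a level $h\le1$, stopped at $h$, are Bessel processes of dimension $4-\delta$ started at zero and stopped at $h$ (Pitman and Yor, 1982, Section 3). Every excursion reaches some rational level. It therefore suffices to treat a Bessel process $\rho$ of dimension $4-\delta$ started at zero, with $L=1$.

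The variable $\sup_{[1,2]}\rho$ has all moments. Since $\rho^{-2\nu}$ is an integrable supermartingale on $[1,\infty)$, we also have $\mathbb P(\inf_{[1,2]}\rho\le\eta)\le C\eta^{2\nu}$. Scaling and Borel–Cantelli on dyadic intervals give (A.2).

By time inversion, $\tilde\rho(w)=w\rho(1/w)$ has the same law as $\rho$ (Shiga and Watanabe, 1973). A change of variable gives $H(\theta)=\int_1^{e^\theta}\tilde\rho(w)^{-2}\,dw$. Itô's formula and a time change yield a Brownian motion $X$ such that

$$\log\tilde\rho(e^\theta)-\log\tilde\rho(1)=X(H(\theta))+\nu H(\theta).$$

By (A.2), the left side is $\theta/2+O(\log\theta)$. Hence $H(\theta)\to\infty$. The strong law for $X$ then gives $H(\theta)\sim\theta/(2\nu)$, and

$$\nu\xi(\theta)=-X(H(\theta))+O(\log\theta).\tag{A.5}$$

As $H$ is continuous, the law of the iterated logarithm for $X$ gives (A.3).

Gaussian tail bounds and Borel–Cantelli over pairs of integers show that, almost surely, for all $0\le h\le h'$,

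$$|X(h')-X(h)|\le C\sqrt{(1+h'-h)\log(2+h')}\le\eta(h'-h)+C_\eta\log(2+h').$$

Insert this in (A.5), with $h'-h=(\theta'-\theta)/(2\nu)+\xi(\theta')-\xi(\theta)$. For small $\eta$, the increment of $\xi$ on the right can be absorbed on the left. After renaming $\eta$, this is (A.4). ∎

### A.3. Proof of the distortion lemma

*Proof of Lemma 4.4.* Take $L=t-g$. Given Lemma A.1, the argument is deterministic. Write $N=\log(1/\epsilon)$ and $A=e^{ML}$.

*Step 1: the equation for the gap.* The gap $\Delta(v)=\chi^{t,u_t+\epsilon}_{g+v}-\rho(v)$ solves $\Delta'=b(\rho+\Delta)-b(\rho)$ with $\Delta(L)=\epsilon$. By uniqueness it stays positive for $v>0$, so it is defined on $(0,L]$. It satisfies

$$\Big|\frac{\Delta'}\Delta+\frac a{\rho(\rho+\Delta)}\Big|\le M.\tag{A.6}$$

In particular, $|\Delta'|\le|a|/\rho+M\Delta$. By (A.2), for small $v$,

$$J(v):=|a|\int_0^v\frac{dr}{\rho(r)}\le\sqrt v\,|\log v|^C.$$

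So $z=\Delta(0^+)\ge0$ exists. Gronwall's inequality, applied in each time direction, gives

$$A^{-1}\Delta(v)-J(v)\le z\le A\big(\Delta(v)+J(v)\big).\tag{A.7}$$

Introduce the linearised gap and the linearisation error,

$$\Gamma(v)=\epsilon\exp\Big(a\int_v^L\frac{dr}{\rho^2}\Big),\qquad I(v)=\int_v^L\frac{\Delta}{\rho^2(\rho+\Delta)}\,dr.$$

Integrating (A.6) yields

$$\big|\log(\Delta(v)/\Gamma(v))+aI(v)\big|\le ML.\tag{A.8}$$

*Step 2: the scale at which linearisation ends.* Put

$$\Theta(\theta)=aH(\theta)+\frac\theta2=\frac\theta{4\nu}+a\xi(\theta),$$

so that

$$\log\Gamma(e^{-\theta})=-\theta/2+\Theta(\theta)-N.\tag{A.9}$$

The function $\Theta$ is continuous and $\Theta(\theta)\sim\theta/(4\nu)$. For large $N$, let $\theta_*$ be any solution of $\Theta(\theta_*)=N$. Then $\theta_*\sim4\nu N$. All estimates below are uniform in this choice.

By (A.4), for large $\theta\le\theta'\le2\theta_*$,

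$$c(\theta'-\theta)-C\log N\le\Theta(\theta')-\Theta(\theta)\le C(\theta'-\theta)+C\log N.$$

Set $w=N^{1/3}$, $v_1=e^{-\theta_*+w}$ and $v_2=e^{-\theta_*-w}$. Combining these bounds with (A.2) and (A.9), we obtain, for large $N$,

$$\sup_{[v_1,L]}\frac\Gamma\rho\le e^{-cw},\qquad\log\Gamma(v_1)=-\frac{\theta_*}2+O(w),\qquad\Gamma(v_2)\ge e^{cw}\sqrt{v_2}.\tag{A.10}$$

For the first bound we also used that $\Gamma/\rho=O(\epsilon)$ on compact subsets of $(0,L]$.

*Step 3: the gap at the origin.* Suppose that $v\ge v_1$ and $I(v)\le1$. By (A.8), $\Delta\le eA\Gamma$ on $[v,L]$. Hence

$$I(v)\le eA\,e^{-cw}H(\theta_*)=o(1),$$

since $H(\theta_*)=O(N)$. As $I$ is continuous and $I(L)=0$, it follows that $I(v_1)\le1$ for large $N$. By (A.8) and (A.10),

$$\log\Delta(v_1)=-\theta_*/2+O(w).$$

The upper bound in (A.7), at $v_1$, now gives $z\le\exp(-\theta_*/2+Cw)$.

For the lower bound, first let $a\ge0$. Then $\Delta'\le M\Delta$, so $z\ge A^{-1}\Delta(v_1)$. If instead $a<0$, then (A.8) gives $\Delta\ge A^{-1}\Gamma$ everywhere. In that case (A.7) and (A.10) give, for large $N$,

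$$z\ge A^{-2}\Gamma(v_2)-J(v_2)\ge\sqrt{v_2}.$$

In both cases $z>0$, so the characteristic extends to time $g$, and

$$\log z=-\frac{\theta_*}2+O(N^{1/3})=-(2-\delta)N+2\nu a\,\xi(\theta_*)+O(N^{1/3}).$$

*Step 4: the constant.* Every large $\theta$ occurs as $\theta_*$, for $N=\Theta(\theta)$. Also $\Psi(\epsilon)=\sqrt{N\log\log N}$ and $\theta_*\sim4\nu N$. By (A.3), each upper limit in (4.3) equals

$$2\nu|a|\cdot\nu^{-3/2}\cdot\sqrt{4\nu}=4|a|=2|\delta-1|.\qquad∎$$

## References

Bass, R. F. (2014). A stochastic differential equation with a sticky point. *Electron. J. Probab.* **19**, no. 32.

Beffara, V. (2004). Hausdorff dimensions for SLE₆. *Ann. Probab.* **32**, 2606–2629.

Borodin, A. N. and Salminen, P. (2002). *Handbook of Brownian Motion: Facts and Formulae*, 2nd ed. Birkhäuser.

Chitashvili, R. (1997). On the nonexistence of a strong solution in the boundary problem for a sticky Brownian motion. *Proc. A. Razmadze Math. Inst.* **115**, 17–31.

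Clifford, P. and Sudbury, A. (1985). A sample path proof of the duality for stochastically monotone Markov processes. *Ann. Probab.* **13**, 558–565.

Cox, J. T. and Rösler, U. (1984). A duality relation for entrance and exit laws for Markov processes. *Stochastic Process. Appl.* **16**, 141–156.

Dubédat, J. (2006). Excursion decompositions for SLE and Watts' crossing formula. *Probab. Theory Related Fields* **134**, 453–488.

Engelbert, H.-J. and Peskir, G. (2014). Stochastic differential equations for sticky Brownian motion. *Stochastics* **86**, 993–1021.

Göing-Jaeschke, A. and Yor, M. (2003). A survey and some generalizations of Bessel processes. *Bernoulli* **9**, 313–349.

Hajri, H., Caglar, M. and Arnaudon, M. (2017). Application of stochastic flows to the sticky Brownian motion equation. *Electron. Commun. Probab.* **22**. arXiv:1603.07456.

Jiang, C. and Holmes-Cerfon, M. (2026). A modified Euler–Maruyama method to simulate a one-dimensional sticky diffusion. arXiv:2606.27259.

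Le Jan, Y. and Raimond, O. (2004). Flows, coalescence and noise. *Ann. Probab.* **32**, 1247–1315.

Makarov, N. G. (1985). On the distortion of boundary sets under conformal mappings. *Proc. London Math. Soc.* **51**, 369–384.

Mount, C. and Fatkullin, I. (2026). Exact bridges for sticky reflected Brownian motion. arXiv:2611.38979.

Peskir, G. (2022). Sticky Bessel diffusions. *Stochastic Process. Appl.* **150**, 1015–1036.

Peskir, G. and Roodman, D. (2023). Sticky Feller diffusions. *Electron. J. Probab.* **28**.

Pitman, J. and Yor, M. (1982). A decomposition of Bessel bridges. *Z. Wahrsch. Verw. Gebiete* **59**, 425–457.

Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.

Rogers, C. A. and Taylor, S. J. (1961). Functions continuous and singular with respect to a Hausdorff measure. *Mathematika* **8**, 1–31.

Shardlow, T. (2026). Sticky CIR process with potential: invariant measure and exact sampling. arXiv:2605.13648.

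Shiga, T. and Watanabe, S. (1973). Bessel diffusions as a one-parameter family of diffusion processes. *Z. Wahrsch. Verw. Gebiete* **27**, 37–46.

Siegmund, D. (1976). The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. *Ann. Probab.* **4**, 914–924.

Warren, J. (1997). Branching processes, the Ray–Knight theorem, and sticky Brownian motion. *Séminaire de Probabilités XXXI*, 1–15. Springer.

Warren, J. (2002). The noise made by a Poisson snake. *Electron. J. Probab.* **7**.

Warren, J. and Watanabe, S. (2004). On spectra of noises associated with Harris flows. *Adv. Stud. Pure Math.* **41**. arXiv:math/0307287.
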